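\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The phase diagram of ReLU approximation rates\\ at a prescribed depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yarotsky and Zhevnerchuk found the rates at which ReLU networks approximate the H\"older ball of smoothness $r$ on $[0,1]^d$ when the depth may grow with the number $W$ of weights. We refine their phase diagram so that it applies to any prescribed number $L\ge3$ of hidden layers. For $L\le W^{1-\eta}$, the optimal uniform error has the order
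\[
(WL\log W)^{-r/d}+W^{-2\lceil L/2\rceil}.
\]
Previously the optimal order was known only for $L$ above a constant depending on $r$ and $d$. With a continuous weight assignment and fixed $L$, the order is $W^{-\min(r/d,\,2\lceil L/2\rceil)}$. In particular, a rate $p\in(2,r/d]$ requires exactly $2\lceil p/2\rceil-1$ hidden layers. Finally, for fully-connected networks of width $H$ and any fixed depth $L\ge6$, we obtain the exact order $(H^2\log H)^{-r/d}+H^{-2L}$.
\end{abstract}

\section{Introduction}

A neural network can be made more accurate by giving it more weights or more layers, and to some extent one of these resources can replace the other. Approximation theory usually measures both of them up to constant factors. For weights this is harmless, since a constant factor in size changes the error by a constant factor. For layers it is not: when the depth is bounded, it enters the exponent of the error. This leads to the question studied here: \emph{how accurate can a network be if the number of its layers is given exactly?}

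We consider uniform approximation of the H\"older ball $F_{r,d}$ of $d$-variate functions of smoothness $r>0$. ReLU networks are said to achieve the \emph{rate} $p$ if networks $\widetilde f_W$ with $W$ weights can ensure
\begin{equation}\label{eq:rate}
\sup_{f\in F_{r,d}}\|f-\widetilde f_W\|_\infty=O(W^{-p}).
\end{equation}
Yarotsky and Zhevnerchuk \cite{YZ}, extending \cite{Y17,Y18}, arranged these rates in a phase diagram. The rate $p=\frac rd$ is achieved with $O(\log W)$ layers and with weights depending continuously on $f$. Their main theorem \cite[Theorem 3.3]{YZ} achieves each $p\in(\frac rd,\frac{2r}d]$ with $O(W^{pd/r-1})$ layers and discontinuously chosen weights. Faster rates are impossible. Thus, at polynomial depth $L$, the error is about $(WL)^{-r/d}$.

This tradeoff has since been sharpened in a series of works \cite{LSYZ,SYZ,Siegel,Yang}. The strongest result that we know is due to Nagler \cite{Nagler}: fully-connected networks of width $AN$ and depth $AL$ have error $O((N^2L^2\log N)^{-r/d})$, with a constant $A$ depending on $r$ and $d$. For $r\le1$ this order had been obtained in \cite{SYZ}. Unless the depth is almost linear in the size, it matches the lower bound coming from the VC-dimension \cite{BHLM}. The result does not apply, however, to networks with fewer than $A$ layers.

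At small depth there is a second obstruction. A network of bounded depth has only polynomially many linear pieces, so it cannot approximate even a parabola arbitrarily fast \cite{Tel,Y17,SS,PV}. Gribonval, Kutyniok, Nielsen and Voigtlaender \cite{GKNV} counted the pieces in terms of weights, and showed that $L$ hidden layers allow only the rates $p\le2\lceil L/2\rceil$. On the constructive side, Petersen and Voigtlaender \cite{PV} reached the rate $\frac rd$, in integral norms, with a depth of order $(1+\frac rd)\log(2+r)$. Between the necessary and the sufficient depths, even the exponent of the optimal error has, to our knowledge, remained undetermined.

\paragraph{Contribution of this paper.} We show that the two known obstructions together determine the error.
\begin{itemize}
\item In Section \ref{sec:phase} we prove a bound on the error for all $3\le L\le W$ (Theorem \ref{th:main}). It contains the main theorem of \cite{YZ} and is sharp up to a constant for $L\le W^{1-\eta}$. For $L\ge A$ it follows from \cite{Nagler}. What is new is the whole range $3\le L<A$, including the logarithmic factor and the critical smoothness $r=2d\lceil L/2\rceil$.
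\item In the same section we find the exact order of the error under continuous weight assignment (Theorem \ref{th:cont}). For $r>2d$ this reduces the depth $O(\log W)$ of the continuous phase in \cite{YZ} to the smallest possible value, $2\lceil\frac r{2d}\rceil-1$.
\item In Section \ref{sec:fc} we find the exact order of the error of fully-connected networks of any fixed depth $L\ge6$. They attain the order of \cite{Nagler} if and only if $L>\frac rd$.
\end{itemize}

\section{Preliminaries}

\paragraph{Smooth functions.} Write $r=m+\alpha$ with $m=\lceil r\rceil-1$ and $\alpha\in(0,1]$. The set $F_{r,d}$ consists of those $f\in C^m([0,1]^d)$ whose partial derivatives of orders $0,\ldots,m$ are bounded by 1 and whose derivatives of order $m$ are $\alpha$-H\"older with constant 1.

\paragraph{Neural networks.} We use the model of \cite{YZ}. An architecture is a directed acyclic graph. A hidden unit computes $(\sum_iw_iz_i+w_0)_+$ from its incoming signals $z_i$, where $a_+=\max(a,0)$. The output unit computes an affine function. The \emph{weights} are all the coefficients, including the biases $w_0$, and their magnitudes are unrestricted. The \emph{depth}, or number of hidden layers, is the largest number of hidden units on a directed path. A linear combination of networks is computed by merging their output units, so it requires no additional layers.

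\paragraph{Approximations.} A weight assignment for a given architecture is a map $G$ from $F_{r,d}$ to the space of its weights. Let
\[
E(W,L)=\inf\ \sup_{f\in F_{r,d}}\|f-\widetilde f_{G(f)}\|_\infty,
\]
where the infimum is over all architectures with at most $W$ weights and at most $L$ hidden layers, and over all $G$. Note that the architecture does not depend on $f$. We define $E^{\rm c}(W,L)$ in the same way, but require $G$ to be continuous in the uniform norm. We set
\[
q_L=2\lceil L/2\rceil .
\]
Constants in $O(\cdot)$ and $\asymp$ may depend on $r$ and $d$, on the depth when it is fixed, and on any fixed polynomials and boxes under discussion.

\section{The phase diagram at a prescribed depth}\label{sec:phase}

At depth $L$ the diagram has a \emph{saturated phase}, $\frac rd\ge q_L$. In this phase neither additional smoothness nor discontinuity of the weight assignment improves the order of the error. Outside it, the network performs as well as networks of any larger fixed depth. Table \ref{tab} summarizes the picture, and the next three theorems make it precise.

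\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
& Continuous weights & Arbitrary weights & Fully-connected\\
\midrule
Fixed depth & $L\ge3$ & $L\ge3$ & $L\ge6$\\
Unsaturated error & $W^{-r/d}$ & $(W\log W)^{-r/d}$ & $(W\log W)^{-r/d}$\\
Attained if and only if & $q_L\ge r/d$ & $q_L>r/d$ & $L>r/d$\\
Error otherwise & $W^{-q_L}$ & $W^{-q_L}$ & $W^{-L}$\\
\bottomrule
\end{tabular}
\caption{Exact orders of the error on $F_{r,d}$ with $W$ weights and $L$ hidden layers.}\label{tab}
\end{table}

\begin{theorem}[The continuous phase]\label{th:cont}
Fix $r>0$, $d\ge1$ and $L\ge3$. Then
\[
E^{\rm c}(W,L)\asymp W^{-\min(r/d,\,q_L)}.
\]
The same is true for $L=2$ if $r\ne2d$.
\end{theorem}

The upper bound is proved in Section \ref{app:cont}. The lower bound is part of the following statement.

\begin{theorem}[Known obstructions]\label{th:lower}
There is $c_{r,d}>0$ such that for all $W\ge2$ and $L\ge1$:
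\begin{enumerate}
\item $E(W,L)\ge c_{r,d}(WL\log W)^{-r/d}$;
\item $E^{\rm c}(W,L)\ge c_{r,d}W^{-r/d}$;
\item $E(W,L)\ge c_{r,d}\,4^{-L}W^{-q_L}$.
\end{enumerate}
\end{theorem}

These three bounds go back to \cite{BHLM,Y17}, \cite{DHM} and \cite{GKNV}, respectively. We derive them for the present model in Section \ref{app:lower}. Our main result is that the first and the third are attained.

\begin{theorem}[The error at any depth]\label{th:main}
For any $r>0$ and $d\ge1$ there is $C_{r,d}$ such that for all $3\le L\le W$
\begin{equation}\label{eq:main}
E(W,L)\le C_{r,d}\Big[\big(WL\log\tfrac{2W}L\big)^{-r/d}+W^{-q_L}\Big].
\end{equation}
For any $\eta\in(0,1)$ and $3\le L\le W^{1-\eta}$, the reverse inequality holds with a constant $c_{r,d,\eta}>0$. In particular, for each fixed $L\ge3$,
\begin{equation}\label{eq:fixed}
E(W,L)\asymp(W\log W)^{-r/d}+W^{-q_L}.
\end{equation}
\end{theorem}

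Taking $L\asymp W^{pd/r-1}$ in \eqref{eq:main} gives Theorem 3.3 of \cite{YZ}. At bounded depth, the three theorems give exact layer counts.

\begin{corol}
If $2<p\le\frac rd$, the least depth at which the rate $p$ is achieved is $2\lceil p/2\rceil-1$, with or without continuity of the weight assignment. If $r\ge2d$, the least depth at which the error is $o(W^{-r/d})$ is $2\lfloor\frac r{2d}\rfloor+1$.
\end{corol}

For $r<2d$, three hidden layers already outperform every continuous method. The condition $L\ge3$ in \eqref{eq:fixed} cannot be dropped, since for $d=1$ we have $E(W,2)\ge c_rW^{-r}$ (see Section \ref{app:lower}). We now sketch the proof of Theorem \ref{th:main}; the details are in Sections \ref{app:cont} and \ref{app:main}.

\medskip
\emph{Sketch of proof.} The usual constructions first locate the input in a grid, then fetch Taylor coefficients, and then perform several rounds of approximate multiplication. Each stage takes layers of its own. To match statement 3 of Theorem \ref{th:lower} we have no layers to spare. With $L=2\ell-1$, each of the $\ell$ odd layers must improve the accuracy by the square of its size, and the even layers must be narrow to keep the number of connections small.

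The first step handles polynomials. We write a polynomial $P$ of any degree exactly as
\[
P=g+K^{-2}\Psi(s_1,\ldots,s_J),
\]
where $g$ and the bounded functions $s_i$ are computed by one hidden layer of $O(K)$ units, and $\Psi$ is a polynomial independent of $K$. Repeating this for $\Psi$, and so on, we gain a factor $K^{-2}$ in every wide layer, whatever the degree of $P$.

The second step is localization, which we place in the narrow second layer. The first layer uses only finitely many directions. We group the patches of an $n\times\dots\times n$ grid into slanted \emph{rows}, chosen so that the patches of a row have disjoint projections on each of these directions. A single sum of first-layer units can then be prescribed independently on every patch of the row. A bounded number of second-layer units cut off everything outside the row, and the remaining layers are shared by all its patches. This sharing gains an additional power of $n$, which removes the logarithmic loss at the critical smoothness.

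Applying these two steps on all dyadic scales $n\le N\asymp W^{1/d}$, we approximate the piecewise Taylor expansion of $f$ and obtain Theorem \ref{th:cont}. The rescaled Taylor remainders on the $N^d$ finest patches lie in a fixed H\"older ball. With accuracy $O((\log N)^{-r/d})$, each of them can be replaced by an element of a dictionary whose size is a small power of $N$. The first two layers deliver the index of this element. A third layer, which costs less than the row it serves, evaluates the element. \qed

\section{Fully-connected networks}\label{sec:fc}

The above architectures are sparse, with alternating wide and narrow layers. Consider instead the standard architecture with $L$ hidden layers of $H$ units each and all connections between consecutive layers. Let $E^{\rm fc}(H,L)$ be its optimal worst-case error on $F_{r,d}$.

\begin{theorem}\label{th:fc}
Fix $r>0$, $d\ge1$ and $L\ge6$. Then, for $H\ge2$,
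\[
E^{\rm fc}(H,L)\asymp(H^2\log H)^{-r/d}+H^{-2L}.
\]
\end{theorem}

Here $W\asymp H^2$. Comparing with \eqref{eq:fixed}, we see that for even $L\ge6$ the fully-connected architecture is optimal in order among all architectures of the same size and depth, for every smoothness. For odd $L\ge7$ it is optimal exactly when $\frac rd<L$. In contrast to \cite{Nagler}, we do not bound the magnitudes of the weights.

\medskip
\emph{Sketch of proof.} Now every layer must gain a factor $H^{-2}$, so there is no narrow layer available for localization. On the coarse scales, $n^d\le H$, we expand a single periodic function shared by many patches. By taking mixed differences, we make its piecewise linear part vanish exactly on the relevant grid hyperplanes. This part can then be cut along the hyperplanes without error, in parallel with the further expansion of the remainder. On the fine scales the amplitudes are small enough that we can spend three layers on fetching coefficients. See Section \ref{app:fc}. \qed

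\section{Discussion}

The depth needed for a given approximation rate $p\le\frac rd$ is determined by $p$ alone. The dimension and the degree of the Taylor polynomials affect only the constants. When size is measured by weights, layers are useful in pairs: for $\ell\ge2$, depths $2\ell-1$ and $2\ell$ give the same order of error.

Our improvement concerns bounded depths. At polynomial depth the exponents of \cite{YZ} were already optimal, and we do not remove the logarithmic gap between \eqref{eq:main} and Theorem \ref{th:lower} for $L=W^{1-o(1)}$. We also do not treat one hidden layer, the logarithmic factors for two hidden layers, or fully-connected networks with $L\le5$. Finally, activations of higher degree have the same diagram as ReLU when the depth is free \cite{YZ}, but they can represent a parabola exactly. It would be interesting to find where they saturate.

\appendix

\section{Theorem \ref{th:lower}: proof}\label{app:lower}

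Fix a smooth function $\zeta$ supported in $(0,1)^d$, with $|\zeta|\le1$ and with value 1 at the center of the cube. For a small $c=c_{r,d}>0$, all the functions
\[
f_a(x)=cn^{-r}\sum_{k\in\{0,\ldots,n-1\}^d}a_k\zeta(nx-k),\qquad n\ge1,\quad |a_k|\le1,
\]
belong to $F_{r,d}$.

1. An architecture with error less than $cn^{-r}$ shatters the centers of the $n^d$ cells. By \cite{BHLM}, its VC-dimension is at most $CWL\log W$ with an absolute constant $C$. It remains to take the least $n$ with $n^d>CWL\log W$.

2. Take the least $n$ with $n^d>W$. If $G$ is continuous, the Borsuk--Ulam theorem gives $a$ with $\max_k|a_k|=1$ and $G(f_a)=G(-f_a)$. One of the functions $\pm f_a$ then has error at least $cn^{-r}$.

3. Restrict the network to an edge of the cube parallel to the first axis. Let $b(u)$ be the number of breakpoints of the hidden unit $u$. ReLU adds at most one breakpoint to each linear piece, so $b(u)\le1+2\sum_{u'}b(u')$, where $u'$ runs over the hidden units feeding $u$. By induction,
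\[
\sum_ub(u)\le\sum_{j=1}^L2^{j-1}\nu_j,
\]
where $\nu_j$ is the number of directed paths consisting of $j$ hidden units. Such a path is determined by its odd-numbered edges together with, for odd $j$, its last unit. Hence $\nu_j\le W^{\lceil j/2\rceil}$, and the output has at most $2^LW^{\lceil L/2\rceil}$ linear pieces. One piece has length $h\ge2^{-L}W^{-\lceil L/2\rceil}$. On it, the error for $x_1^2/2\in F_{r,d}$ is at least $h^2/16$. \qed

\medskip
For $d=1$ and $L=2$ the output has at most $4W$ pieces, so its signs cannot alternate at $4W+2$ points. Taking $n=4W+2$ and $a_k=(-1)^k$ gives the bound $E(W,2)\ge c_rW^{-r}$ mentioned in Section \ref{sec:phase}.

\section{Theorem \ref{th:cont}: proof details}\label{app:cont}

Let $\Omega$ be a finite set of nonzero vectors. A \emph{ridge spline} of size $K\ge1$ with directions in $\Omega$ is a function $\sum_{\omega\in\Omega}z_\omega(\omega\cdot x)$, where each $z_\omega$ is continuous and piecewise linear with at most $K$ knots. It is computed by one hidden layer with $O(K)$ weights.

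\subsection{Polynomials}

\begin{lemma}\label{lm:dec}
Let $P$ be a polynomial and $X$ a cube. There are a finite set $\Omega$ of nonzero integer vectors, a constant $C$ and a polynomial $\Psi$ in $J$ variables with the following property. For each integer $K\ge1$ there are ridge splines $g,s_1,\ldots,s_J$ of size $O(K)$, with directions in $\Omega$, such that on $X$
\[
P=g+K^{-2}\Psi(s_1,\ldots,s_J),\qquad |s_i|\le C.
\]
Each $s_i$ involves only one direction.
\end{lemma}

\begin{proof}
Every polynomial is a linear combination of powers $(\omega\cdot x)^a$ with integer vectors $\omega$. Decompositions of the stated form can be added, and affine terms can be included in $g$. So it suffices to treat $y^a$ with $a\ge2$ on an interval $[-R,R]$.

Divide the interval into $K$ cells of length $h=2R/K$, and let $g$ be the piecewise linear interpolant of $y^a$. On a cell $[\alpha,\beta]$, Newton's interpolation formula gives
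\[
y^a-g(y)=(y-\alpha)(y-\beta)\,\pi(y,\alpha,\beta),
\]
where $\pi$ is the sum of all monomials of degree $a-2$ in three variables. With $\tau=h^{-1}\min(y-\alpha,\beta-y)$ we have $(y-\alpha)(\beta-y)=h^2\tau(1-\tau)$.

Number the cells consecutively. For $e\in\{0,1\}$, let $\tau_e$ equal $\tau$ on the cells of parity $e$ and 0 on the others. Let $\alpha_e,\beta_e$ be continuous functions with values in $[-R,R]$ that equal the two endpoints of the cell on each cell of parity $e$, and are linear on the other cells. Then on all of $[-R,R]$
\[
y^a-g(y)=-4R^2K^{-2}\sum_{e=0,1}\tau_e(1-\tau_e)\,\pi(y,\alpha_e,\beta_e).
\]
The functions $y,\tau_e,\alpha_e,\beta_e$ are continuous, piecewise linear with $O(K)$ knots, and bounded uniformly in $K$.
\end{proof}

The next lemma extends the sawtooth approximation of $x^2$ from \cite{Y17} to all polynomials, without additional depth.

\begin{lemma}\label{lm:poly}
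Fix a polynomial $P$, a cube $X$ and $\ell\ge1$. For each $K\ge1$, $P$ can be approximated on $X$ with error $O(K^{-2\ell})$:
\begin{enumerate}
\item by a network with $2\ell-1$ hidden layers and $O(K)$ weights;
\item by a network with $\ell$ hidden layers and $O(K)$ units.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=1$ take $g$ from Lemma \ref{lm:dec}. For $\ell>1$ take $g+K^{-2}\Phi(s_1,\ldots,s_J)$, where the network $\Phi$, given by induction, approximates $\Psi$ on $[-C,C]^J$ with error $O(K^{-2(\ell-1)})$. For statement 2, substitute the $s_i$ directly into $\Phi$. For statement 1, first compute them by $J$ second-layer units, using $s_i=(s_i+C)_+-C$. These units have $O(K)$ incoming connections.
\end{proof}

\subsection{Rows of patches}

Let $B=[-2,2]^d$ and $B'=[-3,3]^d$. Cutting off a signal by subtracting a large penalty inside a ReLU is a standard device, see e.g. \cite{PV}. The point of the next lemma is that one such unit can serve a whole row of patches.

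\begin{lemma}\label{lm:row}
Let $\Omega\subset\R^d\setminus\{0\}$ be finite. There is $v\in\Z^d$ with all $v_i\ge24$ and with the following property. Let $n\ge1$, and let $z_0,\ldots,z_n$ be ridge splines of size $K$ with directions in $\Omega$. Then there is a network with $O(nK)$ weights containing a second-layer unit, denoted $\langle z_t\rangle$, whose value
\begin{enumerate}
\item equals $(z_t(y))_+$ at $x=tv+y$, for $y\in B$ and $0\le t\le n$;
\item lies between $0$ and $(z_t(y))_+$ at $x=tv+y$, for $y\in B'$ and $0\le t\le n$;
\item is zero outside the disjoint boxes $tv+B'$, $0\le t\le n$.
\end{enumerate}
If the knots of the splines are fixed and their coefficients range over a bounded set, then the architecture is fixed and the weights are affine functions of these coefficients.
\end{lemma}

\begin{proof}
Take a positive integer vector that is not orthogonal to any $\omega\in\Omega$. Let $v$ be a multiple of it so large that $v_i\ge24$ for all $i$ and $|\omega\cdot v|>6\|\omega\|_1$ for all $\omega\in\Omega$. For each $\omega$, the intervals $I_{\omega,t}=\omega\cdot(tv+B')$, $0\le t\le n$, are then disjoint.

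Write $z_t(y)=\sum_\omega z_{t,\omega}(\omega\cdot y)$. Define $Z_\omega:\R\to\R$ to be $z_{t,\omega}(\,\cdot-t\,\omega\cdot v)$ on $I_{\omega,t}$. Extend it continuously, linearly in the gaps and by constants on the two remaining rays. The function $Z(x)=\sum_\omega Z_\omega(\omega\cdot x)$ is a ridge spline of size $O(nK)$, it depends linearly on the $z_t$, and
\[
Z(tv+y)=z_t(y),\qquad y\in B'.
\]
Also $|Z|\le M$ on $\R^d$, with one $M$ for all coefficients in the given bounded set.

Next, let
\[
R(x)=\sum_{i=1}^d\dist\big(x_i,\{0,v_i,\ldots,nv_i\}+[-2,2]\big)+\sum_{i=1}^d\Big(4\Big|\frac{x_i}{v_i}-\frac{x_1}{v_1}\Big|-1\Big)_+ .
\]
This nonnegative function is computed by one hidden layer with $O(n)$ weights. On $tv+B$ we have $|x_i/v_i-t|\le\frac1{12}$ for all $i$, so $R=0$ there. Conversely, suppose that $R(x)<1$. Then for each $i$ we have $|x_i-t_iv_i|<3$ with some $t_i\in\{0,\ldots,n\}$, and $|x_i/v_i-x_1/v_1|<\frac12$. It follows that $|t_i-t_1|<\frac12+\frac18+\frac18<1$, so $x\in t_1v+B'$. Thus $R\ge1$ outside the boxes, and the unit $(Z-MR)_+$ has the required properties.
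\end{proof}

For a ridge spline $w\ge0$ we write
\[
\langle z_t\,|\,w\rangle=\langle z_t-w\rangle-\langle-z_t-w\rangle .
\]
At $x=tv+y$, this function equals $\sgn z_t(y)\,(|z_t(y)|-w(y))_+$ if $y\in B$. Its absolute value is at most $(|z_t(y)|-w(y))_+$ if $y\in B'$. It vanishes outside the boxes.

\begin{lemma}\label{lm:cover}
Fix a positive integer vector $v$. For $n\ge1$, the grid $\{0,\ldots,n\}^d$ is covered by $O(n^{d-1})$ disjoint rows $\{k+tv:0\le t\le n\}$, where $k\in\Z^d$. Each point of $\R^d$ lies in the $B'$-neighborhoods of at most $7^d$ of these rows.
\end{lemma}

\begin{proof}
Start a row at each grid point $k$ for which $k-v$ is outside the grid, that is, $k_i<v_i$ for some $i$. There are $O(n^{d-1})$ such points, and each set $k'+\Z v$ meeting the grid contains exactly one of them. For the last claim, a point lies in at most $7^d$ boxes $k+B'$ with $k\in\Z^d$.
\end{proof}

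\subsection{Localized polynomials}

By a \emph{bubble} we mean a function $b=P\one_Q$, where $Q\subset[-1,1]^d$ is a closed axis-parallel box with nonempty interior and $P$ is a polynomial vanishing on $\partial Q$. Let $\phi(y)=\prod_{i=1}^d(1-|y_i|)_+$. In one variable,
\[
(1-|y|)_+=(1-y^2)\one_{[-1,1]}+y(1+y)\one_{[-1,0]}+y(y-1)\one_{[0,1]}.
\]
Therefore, for each multi-index $\beta$, the function $\phi_\beta(y)=\phi(y)y^\beta$ is a sum of $3^d$ bubbles.

\begin{proposition}\label{pr:bubble}
Fix $\ell\ge1$, and let $b$ be a bubble or one of the functions $\phi_\beta$. For all $n,K\ge1$ and $|c_k|\le1$, the function $\sum_{k\in\{0,\ldots,n\}^d}c_kb(x-k)$ can be approximated on $\R^d$ with error
\[
O\big(n^{-2(\ell-1)}K^{-2\ell}\big)
\]
by a network with $\max(2,2\ell-1)$ hidden layers and $O(n^dK)$ weights. The architecture does not depend on $(c_k)$, and the weights depend on $(c_k)$ continuously.
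\end{proposition}

\begin{proof}
We may assume that $b=P\one_Q$. Put $\delta=K^{-2}(nK)^{-2(\ell-1)}$, and set $c_k=0$ outside the grid. By Lemma \ref{lm:cover}, it suffices to treat one row. That is, we must approximate $\sum_{t=0}^nc_tb(x-tv)$ with error $O(\delta)$ by a network that has $O(nK)$ weights and vanishes outside the boxes $tv+B'$.

Apply Lemma \ref{lm:dec} on $B'$ to get $P=g+K^{-2}\Psi(s)$. In particular, $|P-g|\le\theta:=C_0K^{-2}$ on $B'$ with a constant $C_0$. Add the coordinate vectors to $\Omega$ and take $v$ from Lemma \ref{lm:row}. For $Q=\prod_iI_i$, consider the ridge splines
\[
\rho(y)=\sum_i\dist(y_i,I_i),\qquad\rho'(y)=\sum_i\big(\dist(y_i,I_i)-\delta\big)_+ .
\]
We have $\rho\le\rho'+d\delta$, and $\rho'=0$ wherever $\rho\le\delta$. Since $P$ vanishes on $\partial Q$, there is a constant $\Lambda$ such that
\begin{equation}\label{eq:out}
|P|\le\Lambda\rho\quad\text{and}\quad|g|\le\theta+\Lambda\rho\qquad\text{on }B'\setminus Q.
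\end{equation}

In the second layer we compute, with $O(nK)$ weights,
\begin{gather*}
a=\langle c_tg\,|\,\theta+\Lambda\rho\rangle,\qquad e=K^2\big(\langle c_tg\,|\,\Lambda\rho'\rangle-a\big),\\
\chi=\langle1-\rho/\delta\rangle,\qquad\widehat c=\langle c_t\,|\,0\rangle,\qquad\widehat s_i=\langle s_i\,|\,0\rangle .
\end{gather*}
All these functions vanish outside the boxes. The functions $\chi,\widehat c,\widehat s_i$ are bounded by constants everywhere. Define the fixed polynomial
\[
\Gamma(\chi,e,\widehat c,\widehat s)=\chi\cdot\big(e+\widehat c\,\Psi(\widehat s)\big),
\]
and consider a point $x=tv+y$ with $y\in B'$.

\emph{Case $y\in Q$.} Here $\rho=\rho'=0$. Hence $|c_tg-a|\le\theta$ and $e=K^2(c_tg-a)$, so $|e|\le C_0$. Also $\chi=1$, $\widehat c=c_t$ and $\widehat s=s$. Therefore $a+K^{-2}\Gamma=c_tP(y)$.

\emph{Case $y\notin Q$.} By \eqref{eq:out}, $a=0$ and $|e|\le K^2(\theta+\Lambda d\delta)\le C_0+\Lambda d$. If $\chi=0$, then $\Gamma=0$. If $\chi\ne0$, then $\rho<\delta\le1$, so $y\in B$ and $\rho'=0$. In that case $e=K^2c_tg$, $\widehat c=c_t$ and $\widehat s=s$, so $|K^{-2}\Gamma|=|\chi c_tP(y)|\le\Lambda\delta$.

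If $\ell=1$, we output $a$. By the two cases, its error is at most $2\theta=O(\delta)$.

Let $\ell\ge2$. We have shown that $a+K^{-2}\Gamma$ has error at most $\Lambda\delta$, and that the arguments of $\Gamma$ stay in a fixed cube centered at 0. By Lemma \ref{lm:poly}, there is a network $\Phi$ with $2\ell-3$ hidden layers and $O(nK)$ weights that approximates $\Gamma$ on this cube with error $O((nK)^{-2(\ell-1)})$. Since $\Gamma(0)=0$, we can subtract a constant so that $\Phi(0)=0$, at most doubling the error. We output
\[
a+K^{-2}\Phi(\chi,e,\widehat c,\widehat s).
\]
This function has error $O(\delta)$ and vanishes outside the boxes. Each argument of $\Phi$ is a linear combination of at most four second-layer units, so the network has $2\ell-1$ hidden layers and $O(nK)$ weights. By Lemma \ref{lm:row}, the weights are affine in $(c_t)$.
\end{proof}

\subsection{Summation over scales}

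Extend $f\in F_{r,d}$ to $\R^d$ with H\"older norm $O(1)$ \cite[Chapter VI]{Stein}. Let $T_\xi$ be its Taylor polynomial of degree $m=\lceil r\rceil-1$ at $\xi\in[0,1]^d$. It does not depend on the extension, and $|f(x)-T_\xi(x)|=O(\|x-\xi\|^r)$. For $n$ a power of two, put
\[
S_nf(x)=\sum_{k\in\{0,\ldots,n\}^d}\phi(nx-k)\,T_{k/n}(x),\qquad x\in[0,1]^d.
\]
The functions $\phi(nx-k)$ form a partition of unity on the cube, so $\|f-S_nf\|_\infty=O(n^{-r})$.

Let $n'<n$ be powers of two. Multilinear interpolation on the finer grid gives $\phi(n'x-k')=\sum_k\phi(n'k/n-k')\phi(nx-k)$ on the cube. Hence
\[
S_nf-S_{n'}f=\sum_k\phi(nx-k)V_k,\qquad V_k=\sum_{k'}\phi(n'k/n-k')\,\big(T_{k/n}-T_{k'/n'}\big).
\]
Comparing both Taylor polynomials with $f$, we see that $V_k=O((n')^{-r})$ for $\|nx-k\|_\infty\le1$. By the equivalence of norms on polynomials of degree at most $m$,
\begin{equation}\label{eq:diff}
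S_nf-S_{n'}f=\sum_{|\beta|\le m}\ \sum_{k\in\{0,\ldots,n\}^d}c_{k,\beta}\,\phi_\beta(nx-k),\qquad c_{k,\beta}=O((n')^{-r}).
\end{equation}
With the convention $S_{1/2}f=0$, this also holds for $n=1$, $n'=\frac12$.

The $c_{k,\beta}$ are fixed linear combinations of derivatives of $f$ of orders at most $m$ at grid points. By the Arzel\`a--Ascoli theorem, uniform convergence within $F_{r,d}$ implies convergence in $C^m$. So the $c_{k,\beta}$ are continuous on $F_{r,d}$ in the uniform norm.

Let $N$ be a power of two, and write $S_Nf=\sum_{n\le N}(S_nf-S_{n/2}f)$. Here and below, sums over $n$ run over powers of two. Apply Proposition \ref{pr:bubble} to each term, with a size parameter $K_n$. (Distributing a budget over scales in this way is standard, see e.g. \cite{Siegel}.) We obtain an approximation of $S_Nf$ with a continuous weight assignment and with
\begin{equation}\label{eq:budget}
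O\Big(\sum_{n\le N}n^dK_n\Big)\text{ weights},\qquad\text{error }O\Big(\sum_{n\le N}n^{-r-2(\ell-1)}K_n^{-2\ell}\Big).
\end{equation}

\begin{proposition}\label{pr:taylor}
For $\ell\ge2$, the function $S_Nf$ can be approximated with error $O(N^{-2\ell d}+N^{-r-1})$ by a network with $2\ell-1$ hidden layers, $O(N^d)$ weights and a continuous weight assignment.
\end{proposition}

\begin{proof}
Let $p=\min(2\ell,\frac{r+1}d)$ and $K_n=\lceil(N/n)^dn^{-1/(2p)}\rceil$. The first sum in \eqref{eq:budget} is at most $\sum_n(n^d+N^dn^{-1/(2p)})=O(N^d)$. The $n$-th term of the second sum is at most $n^{-pd-1}K_n^{-p}\le N^{-pd}n^{-1/2}$. Hence the error is $O(N^{-pd})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
For bounded $W$ the zero function suffices. Otherwise, take the largest $N$ that the budget $W$ allows, so that $N^d\asymp W$.

For $L\ge3$, apply Proposition \ref{pr:taylor} with $\ell=\lceil L/2\rceil$. The total error is $O(N^{-r}+N^{-q_Ld})$.

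For $L=2$, use \eqref{eq:budget} with $\ell=1$, and choose $\gamma$ strictly between $\frac r2$ and $d$. If $r<2d$, then $K_n=\lceil(N/n)^\gamma\rceil$ gives $O(N^d)$ weights and error $O(N^{-r})$. If $r>2d$, then $K_n=\lceil N^dn^{-\gamma}\rceil$ gives $O(N^d)$ weights and error $O(N^{-2d})$.

The lower bounds are statements 2 and 3 of Theorem \ref{th:lower}.
\end{proof}

\section{Theorem \ref{th:main}: proof details}\label{app:main}

\subsection{The dictionary}\label{ss:dict}

A dictionary of local profiles was used to gain a logarithm in \cite[Theorem 2]{Y17}, for univariate Lipschitz functions and an architecture depending on $f$. We need a version with a fixed architecture and three hidden layers, for all $r$ and $d$. It rests on a crude bound for one hidden layer.

\begin{lemma}\label{lm:crude}
Fix a box $X\subset\R^J$ and $\mu\in(0,1]$. Let $\Gamma:X\to\R$ be bounded by $M\ge1$ and $\mu$-H\"older with constant $M$. For $\delta\in(0,1]$, one hidden layer with $O((M/\delta)^C)$ weights approximates $\Gamma$ with error $\delta$, where $C$ depends only on $J$ and $\mu$.
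\end{lemma}

\begin{proof}
Extend $\Gamma$ to a periodic function by reflections. By Jackson's theorem, it is within $\delta/2$ of a trigonometric polynomial of degree $\nu=O((M/\delta)^{1/\mu})$. This polynomial is a sum of $O(\nu^J)$ ridge functions with second derivatives $O(M\nu^2)$. Interpolate each of them linearly, using $O((M\nu^{J+2}/\delta)^{1/2})$ knots.
\end{proof}

On the cube we have
\begin{equation}\label{eq:rem}
f(x)-S_Nf(x)=N^{-r}\sum_k(\phi w_k)(Nx-k),\qquad w_k(y)=N^r\,(f-T_{k/N})\Big(\frac{k+y}N\Big).
\end{equation}
The derivatives of $w_k$ of order $m$ are $\alpha$-H\"older with constant $O(1)$, and all derivatives of orders at most $m$ vanish at 0. So the $w_k$ lie in a ball of $C^{m,\alpha}([-1,1]^d)$ that does not depend on $f$, $k$ or $N$. By \cite{KT}, for $\delta\in(0,1]$ this ball contains a $\delta$-net $w^{(1)},\ldots,w^{(M)}$ in the uniform norm with $\log M=O(\delta^{-d/r})$. Choose $i_k$ with $\|w_k-w^{(i_k)}\|_\infty\le\delta$. Replacing each $w_k$ by $w^{(i_k)}$ changes \eqref{eq:rem} by at most $\delta N^{-r}$.

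Put $w^{(0)}=0$. Define $D$ on $[-1,1]^d\times[0,1]$ by $D(y,i/M)=w^{(i)}(y)$ and linear interpolation in the last variable. The function $D$ does not depend on $f$. It is bounded by a constant, and it is $\min(r,1)$-H\"older with constant $O(M)$. We take
\[
\delta=C_1(\log N)^{-r/d},
\]
which is at most 1 for large $N$. Then $\log M=O(C_1^{-d/r}\log N)$. Given the exponent $C$ of Lemma \ref{lm:crude}, we can therefore choose the constant $C_1$ so large that
\begin{equation}\label{eq:small}
(M/\delta)^C=O(N^{1/2}).
\end{equation}

\begin{proposition}\label{pr:rem}
For large $N$, the function $f-S_Nf$ can be approximated with error $O(N^{-r}(\log N)^{-r/d})$ by a network with three hidden layers and $O(N^d)$ weights, whose architecture does not depend on $f$.
\end{proposition}

\begin{proof}
Pass to the variable $Nx$, and take $v$ from Lemma \ref{lm:row} for the coordinate directions. By Lemma \ref{lm:cover}, it suffices to approximate a sum
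\[
u(x)=\sum_{t=0}^N(\phi w^{(i_t)})(x-tv),\qquad i_t\in\{0,\ldots,M\},
\]
with error $O(\delta)$ by a network that has $O(N)$ weights and vanishes outside the boxes $tv+B'$.

Let $\rho(y)=\sum_j(|y_j|-1)_+$. In the second layer compute
\[
\chi=\langle1-\rho\rangle\in[0,1],\qquad Y=\big(\langle y_j\,|\,0\rangle\big)_{j=1}^d\in B',\qquad c=\langle i_t/M\rangle\in[0,1].
\]
Let $\Gamma(\chi,Y,c)=\chi\,\phi(Y)D(Y,c)$, understood as 0 for $Y\notin[-1,1]^d$. We claim that $\Gamma(\chi,Y,c)=u(x)$ for all $x$.

Outside the boxes both sides vanish. Let $x=tv+y$ with $y\in B'$. If $y\in[-1,1]^d$, then $\chi=1$, $Y=y$ and $c=i_t/M$, which gives the claim. If $y\notin[-1,1]^d$, then $u(x)=0$. In this case either $\chi=0$, or $\rho(y)<1$. The latter implies $y\in B$, so that $Y=y$ and $\phi(Y)=0$. The claim follows.

The function $\Gamma$ is $\min(r,1)$-H\"older with constant $O(M)$. By Lemma \ref{lm:crude} and \eqref{eq:small}, it is approximated with error $\delta$ by a network $\Phi$ with one hidden layer and $O(N^{1/2})$ weights. Since $\Gamma(0)=0$, the network $\Phi(\chi,Y,c)-\Phi(0)$ has error at most $2\delta$, and it vanishes outside the boxes. Only the values $i_t/M$ depend on $f$, and they do not affect the architecture.
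\end{proof}

\subsection{Completion of the proof}

\paragraph{Fixed depth.} Let $L\ge3$ and $\ell=\lceil L/2\rceil$. Add the networks of Propositions \ref{pr:taylor} and \ref{pr:rem}, with $N^d\asymp W$. The sum has $2\ell-1\le L$ hidden layers and error
\[
O\big(N^{-q_Ld}+N^{-r-1}+N^{-r}(\log N)^{-r/d}\big)=O\big(W^{-q_L}+(W\log W)^{-r/d}\big).
\]
For bounded $W$ the zero function suffices. This proves \eqref{eq:main} for $L$ in any bounded range.

\paragraph{Large depth.} We use \cite[Theorem 3.1]{Nagler}, which implies the following. There is an integer $A=A_{r,d}$ such that for all integers $N\ge2$ and $L'\ge1$, the fully-connected ReLU architecture with width $AN$ and $AL'$ hidden layers approximates $F_{r,d}$ with error $O((N^2L'^2\log N)^{-r/d})$. This architecture has at most $C_2N^2L'$ weights, with $C_2$ depending on $r$ and $d$.

The range $L<A$ has already been covered. For $A\le L\le W$ and $W\ge4C_2$, take
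\[
L'=\min\Big(\Big\lfloor\frac LA\Big\rfloor,\Big\lfloor\frac W{4C_2}\Big\rfloor\Big),\qquad N=\Big\lfloor\sqrt{\frac W{C_2L'}}\Big\rfloor\ge2 .
\]
Then $L'\asymp L$, $N^2\asymp W/L$ and $\log N\asymp\log\frac{2W}L$, with constants depending only on $r$ and $d$. This gives \eqref{eq:main}.

\paragraph{The reverse inequality.} If $L\le W^{1-\eta}$, then $\log\frac{2W}L\ge\eta\log W$. So statement 1 of Theorem \ref{th:lower} bounds $E(W,L)$ from below by a multiple of the first term in \eqref{eq:main}. If $q_L\le\frac{2r}d$, statement 3 does the same for the second term, with a constant depending only on $r$ and $d$. If $q_L>\frac{2r}d$, the second term is smaller than the first, because $L\log\frac{2W}L\le W$. \qed

\section{Theorem \ref{th:fc}: proof details}\label{app:fc}

The architecture has $O(H^2)$ weights and $O(H^L)$ paths of hidden units. So the lower bound follows from parts 1 and 3 of the proof in Section \ref{app:lower}.

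For the upper bound, it suffices to construct a network with at most $L$ hidden layers and $O(H)$ units, connected arbitrarily. Indeed, the inputs and the values of hidden units are nonnegative and can be copied from layer to layer by ReLU. Such a network therefore embeds in the fully-connected one of width $O(H)$, and we can then rescale $H$ by a constant. We say that a function has \emph{level} $j$ if, on the relevant bounded domain, it is computed with at most $j$ hidden layers and $O(H)$ units.

\subsection{Coarse scales}

\begin{proposition}\label{pr:coarse}
Fix $L\ge3$ and a bubble $b$. For $K\ge n^d$ and $|c_k|\le1$, the function $\sum_{k\in\{0,\ldots,n\}^d}c_kb(x-k)$ can be approximated on $[0,n]^d$ with error $O(n^{d+2}K^{-2L})$ by a network with $L$ hidden layers and $O(K)$ units.
\end{proposition}

\begin{proof}
\emph{Step 1: a periodic expansion.} Let $b=P\one_Q$. Lemma \ref{lm:dec} on $B'$, with $K_1=\lceil K/n\rceil$, gives $P=g_1+K_1^{-2}\Psi_1(s^{(1)})$. Fix an integer $T>6\max_{\omega\in\Omega}\|\omega\|_1$. Splitting the sum by residues modulo $T$ and translating, we may assume that all $k$ belong to $T\Z^d$, provided that we work on $X=[-n-T,n+T]^d$.

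Restrict each univariate component of $g_1$ and $s^{(1)}$ to the interval $\omega\cdot B'$, whose length is less than $T$. Extend it $T$-periodically, interpolating linearly in the gaps. As the directions are integer, $g_1$ and $s^{(1)}$ become $T\Z^d$-periodic, and $s^{(1)}$ keeps its bound. On $X$ they require $O(nK_1)=O(K)$ units.

Now apply Lemma \ref{lm:dec} to $\Psi_1$ with the parameter $K$, and substitute $s^{(1)}$. We get periodic piecewise linear functions $g$ and $s$, computed on $X$ by two hidden layers with $O(K)$ units, with $s$ bounded by a constant. We also get a fixed polynomial $\Psi$ such that the periodic function
\[
h=g+\varepsilon\psi,\qquad\psi=\Psi(s),\qquad\varepsilon=(K_1K)^{-2}\le n^2K^{-4},
\]
equals $P$ on $B'$.

\emph{Step 2: mixed differences.} For a vertex $\xi$ of $Q=\prod_i[\xi_i^-,\xi_i^+]$ and $I\subset\{1,\ldots,d\}$, let $x^{I,\xi}$ be obtained from $x$ by replacing $x_i$ with $\xi_i$ for $i\in I$. Put
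\[
\Delta_\xi u(x)=\sum_I(-1)^{|I|}u(x^{I,\xi}).
\]
If $u$ is $T\Z^d$-periodic, then so is $\Delta_\xi u$, and $\Delta_\xi u(x)=0$ whenever $x_i\in\xi_i+T\Z$ for some $i$. Let $\sigma(\xi)$ be $-1$ raised to the number of upper endpoints among the coordinates of $\xi$. With inequalities understood coordinatewise, we have
\[
b(x)=\sum_\xi\sigma(\xi)\,\one_{\{x\ge\xi\}}\,\Delta_\xi h(x),\qquad x\in\R^d.
\]
To see this, fix $I$ and sum over the coordinates $\xi_i$ with $i\notin I$. This produces the factor $\prod_{i\notin I}\one_{\{\xi_i^-\le x_i<\xi_i^+\}}$. If this factor is nonzero and $I\ne\varnothing$, then $x^{I,\xi}\in\partial Q$, where $h=0$. The term $I=\varnothing$ equals $b(x)$. By periodicity,
\begin{equation}\label{eq:orth}
\sum_kc_kb(x-k)=\sum_\xi\sigma(\xi)\sum_kc_k\one_{\{x\ge k+\xi\}}\big(\Delta_\xi g(x)+\varepsilon\Delta_\xi\psi(x)\big).
\end{equation}

\emph{Step 3: implementation.} Let $\rho_{k,\xi}(x)=\sum_i(k_i+\xi_i-x_i)_+$ be the $\ell^1$-distance to the orthant $\{x\ge k+\xi\}$. Both $\Delta_\xi g$ and $\Delta_\xi\psi$ are Lipschitz and vanish on the boundary of this orthant. Hence, for large $\Lambda$,
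\[
\one_{\{x\ge k+\xi\}}\Delta_\xi g=(\Delta_\xi g-\Lambda\rho_{k,\xi})_+-(-\Delta_\xi g-\Lambda\rho_{k,\xi})_+ .
\]
So the part of \eqref{eq:orth} containing $g$ is computed exactly by $O(n^d)=O(K)$ units of the third layer.

In the part containing $\psi$, replace each indicator by $(1-\rho_{k,\xi}/\delta)_+$. The resulting error tends to 0 uniformly as $\delta\to0$, so we can make it negligible. This part then becomes $\varepsilon(n+1)^d$ times a fixed polynomial in the functions
\[
s_i(x^{I,\xi})\qquad\text{and}\qquad(n+1)^{-d}\sum_kc_k(1-\rho_{k,\xi}(x)/\delta)_+ .
\]
These functions are bounded by a constant and are computed by two hidden layers with $O(K)$ units. By statement 2 of Lemma \ref{lm:poly}, the remaining $L-2$ layers approximate this part with error $O(\varepsilon n^dK^{-2(L-2)})=O(n^{d+2}K^{-2L})$.
\end{proof}

Let $n_0$ be the largest power of two with $n_0^d\le H$. For $n\le n_0$, apply Proposition \ref{pr:coarse} to the expansion \eqref{eq:diff} of $S_nf-S_{n/2}f$, with $K=n^d+\lceil Hn^{-1/(2L)}\rceil$. This uses $O(H)$ units in total. Since $d+3\le6d-1$, we approximate $S_{n_0}f$ with error
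\begin{equation}\label{eq:coarse}
O\Big(H^{-2L}\sum_{n\le n_0}n^{d+3-r}\Big)=O\big(H^{-2L}+H^{6-r/d-2L}\big).
\end{equation}

\subsection{Fine scales}

We need the following fact from \cite{DDFHP}, whose short proof we include.

\begin{lemma}\label{lm:look}
A continuous piecewise linear function with $O(H^2)$ knots on a bounded interval has level 2.
\end{lemma}

\begin{proof}
Choose $O(H)$ coarse knots $\xi_j$, including the endpoints, with at most $H$ of the given knots between any two consecutive ones. For a knot $\tau\in(\xi_j,\xi_{j+1})$ with slope jump $a_\tau$, let $z_\tau(t)$ equal $t-\tau$ on $[\xi_j,\xi_{j+1}]$, vanish at the other coarse knots, and be linear between coarse knots. The only non-coarse knot of $(z_\tau)_+$ is $\tau$, with slope jump 1.

Group the knots $\tau$ by $j\bmod3$, by their rank in $(\xi_j,\xi_{j+1})$, and by the sign of $a_\tau$. In each of these $O(H)$ groups the supports of the $z_\tau$ have disjoint interiors. So $\sum|a_\tau|(z_\tau)_+=(\sum|a_\tau|z_\tau)_+$ is a single second-layer unit. After subtracting $\sum_\tau a_\tau(z_\tau)_+$ from the given function, only coarse knots remain.
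\end{proof}

Let $N$ be the largest power of two with $N^d\le H^2$. Split $\{0,\ldots,N\}^d$ into $3^d$ residue classes modulo 3, and fix one class. For each $i$, the intervals $\{|Nx_i-k_i|\le1\}$ with distinct $k_i$ from this class are disjoint.

Let $\chi_i(x_i)$ equal $1-|Nx_i-k_i|$ on these intervals and 0 elsewhere. Let $Y_i(x_i)\in[-1,1]$ be continuous and piecewise linear, with $O(N)$ knots, and equal to $Nx_i-k_i$ on these intervals. By Lemma \ref{lm:look}, $\chi_i$ and $Y_i$ have level 2.

Given numbers $c_k$, there is also a function $c(x)$ of level 3, with values between $\min c_k$ and $\max c_k$, that equals $c_k$ on the support of $\phi(Nx-k)$ for each $k$ in the class. For $d=1$ this is Lemma \ref{lm:look}. For $d\ge2$ we have $N\le H$, so there is a function of level 1 that equals the integer $\sum_i(N+1)^{i-1}k_i$ on each of these supports. We compose it with the piecewise linear interpolant of the values $c_k$ at these integers, again using Lemma \ref{lm:look}.

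Summing over the class, we get
\[
\sum_kc_k\phi_\beta(Nx-k)=c\,Y^\beta\prod_i\chi_i .
\]
For $|c_k|\le1$, this is a fixed polynomial in bounded functions of level 3. By \eqref{eq:diff} and statement 2 of Lemma \ref{lm:poly}, we can thus approximate $S_Nf-S_{n_0}f$ with error
\begin{equation}\label{eq:mid}
O\big(n_0^{-r}H^{-2(L-3)}\big)=O\big(H^{6-r/d-2L}\big).
\end{equation}

For the remainder $f-S_Nf$, use the dictionary of Section \ref{ss:dict} and take $c_k=i_k/M$. Summing over the class, we get
\[
\sum_k(\phi w^{(i_k)})(Nx-k)=D(Y,c)\prod_i\chi_i .
\]
By Lemma \ref{lm:crude} and \eqref{eq:small}, a fourth layer with $O(N^{1/2})=O(H)$ units approximates the right-hand side with error $\delta$. Hence $f-S_Nf$ is approximated with error $O(\delta N^{-r})=O((H^2\log H)^{-r/d})$.

Together with \eqref{eq:coarse} and \eqref{eq:mid}, this gives the total error
\[
O\big((H^2\log H)^{-r/d}+H^{-2L}+H^{6-r/d-2L}\big).
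\]
If $\frac rd\ge6$, the last term is at most the second. If $\frac rd<6$, then $L\ge6$ gives $6-\frac rd-2L\le-6-\frac rd<-\frac{2r}d$, so the last term is dominated by the first. \qed

\end{document}
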